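# Explore-then-Commit in Large Two-Sided Matching Markets: Which Stable Matching Is Cheapest to Learn?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two-sided bandit market of Pagare and Ghosh (2024), every match gives one noisy sample to the player and one to the arm. Their algorithms explore in round-robin order and commit to the player-optimal stable matching. With $N$ agents per side and uniformly random means, as in their simulation, the exploration term in their bound is of order $N^7$. We ask how much exploration such a market really needs, and whether this depends on the stable matching being learned.

Up to logarithmic factors, identifying the player-optimal stable matching takes $N^4$ rounds, while identifying some stable matching takes $N^3$. If $o(N)$ pairs may be wrong, these numbers become $N^2$ and $N$. One decentralized algorithm, mutual-shortlist explore-then-commit (`MS-ETC`), attains all four rates without a blackboard. The matching lower bounds hold even for centralized algorithms. The near-linear rate needs the rewards of both sides: exploration steered by the players alone requires $\tilde\Omega(N^{3/2})$ rounds.

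## 1 Introduction

On a labor or crowdsourcing platform, neither side knows its preferences in advance. A client (player) and a worker (arm) learn about each other by working together, and the market should settle on a stable matching after as few trials as possible. Liu, Mania and Jordan (2020) studied this as a bandit problem in which only the players learn. Kong and Li (2023) obtained logarithmic player-optimal regret by exploring first and then running the deferred acceptance algorithm of Gale and Shapley (1962).

Pagare and Ghosh (2024) extend that approach to markets in which both sides learn. Their blackboard algorithm explores for $O(N\log H/\Delta^2)$ rounds in an $N\times N$ market, where $H$ is the horizon and $\Delta$ is the smallest gap in any agent's ranking. We examine two features of their design.

**A one-sided target.** In the player-optimal matching of a random market, players are near the top of their lists and must resolve very small differences. Arms are much further down and face larger ones. Yet a match gives each side exactly one sample. Another stable matching might divide the work more evenly.

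**Passive arms.** During exploration, arms accept whoever is scheduled. However, a pair cannot block once *either* member has ruled it out. An arm's rewards could therefore save work for the players.

We show that each feature costs a factor of $N$.

### 1.1 Summary of Contributions

**Tight exploration times.** We prove upper and lower bounds for every entry of Table 1.

| Target | Round-robin exploration | Best exploration |
|---|---|---|
| Some stable matching, up to $o(N)$ pairs | $N^2$ | $N$ |
| Player-optimal matching, up to $o(N)$ pairs | $N^3$ | $N^2$ |
| Some stable matching, exactly | $N^4$ | $N^3$ |
| Player-optimal matching, exactly | $N^5$ | $N^4$ |

*Table 1: Rounds needed in a uniformly random $N\times N$ market, up to powers of $\log N$.*

**The price of favoring one side.** Suppose we allow $b\le N/5000$ blocking pairs and ask that the players' average reward be at least $1-\rho/N$, where $8\log^2N\le\rho\le\sqrt N$. The optimal exploration time is
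$$\tilde\Theta\left(\frac{N^4}{\rho^2(b+1)^2}\right).$$
Relaxing $\rho$ beyond $\sqrt N$ does not help.

**Few blocking pairs imply closeness to a stable matching.** With high probability, every perfect matching that has $b$ blocking pairs and treats neither side badly is within $O(\sqrt{N(b+1)\log N})$ pairs of a stable matching (Lemma 3).

**Earlier work.** Two-sided learning has also been studied by Zhang and Fang (2024), Athanasopoulos, George and Dimitrakakis (2026), and Chen, Gao and Zhang (2026). Two other works are closest in spirit. Hosseini, Roy and Zhang (2024) show that the choice of proposing side matters when only the players learn. Basu (2025) explores in round-robin order until any stable matching is certified, which replaces $\Delta$ by a larger "admissible gap". These works give guarantees in terms of the gaps of a fixed instance. To our knowledge, none determines the optimal dependence on the size of a random market. Our lower bounds show that no method using round-robin exploration, or targeting the player-optimal matching, can reach the rates $N$ and $N^3$.

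Several of our tools are established ones. The epochs use successive elimination (Even-Dar, Mannor and Mansour, 2006). The use of short lists in random markets appears in Ashlagi et al. (2020) and Kanoria, Min and Qian (2021). Our counting arguments adapt the integral formulas of Knuth (1976), Pittel (1989, 1992) and Lennon and Pittel (2009). The inverse relation between the two sides' ranks is Pittel's (1992) law of the hyperbola.

## 2 Problem Setting

There are $N$ players, indexed by $i$, and $N$ arms, indexed by $j$. Write $L=\log N$ and $d=4L^2$. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $N\to\infty$. The letters $c,C$ denote absolute positive constants, and a tilde hides powers of $L$.

**Two-sided reward model.** In each round, every player proposes to at most one arm and every arm accepts at most one proposer. An arm may refuse a lone proposer, as in the broadcast algorithm of Pagare and Ghosh.

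If $i$ and $j$ are matched, they privately observe independent Gaussian rewards with variance 1 and means $1-x_{ij}$ and $1-y_{ij}$ respectively. We call $x_{ij}$ and $y_{ij}$ *costs*. All costs are independent and uniform on $[0,1]$. An unmatched agent has cost 1.

**Stable matching.** For a matching $M$, let $x_i(M)$ and $y_j(M)$ be the agents' costs, and put
$$X(M)=\sum_i x_i(M),\qquad Y(M)=\sum_j y_j(M).$$
A pair $(i,j)$ *blocks* $M$ if $x_{ij}<x_i(M)$ and $y_{ij}<y_j(M)$. A matching with no blocking pair is *stable*. We denote the player-optimal and arm-optimal stable matchings by $M_P$ and $M_A$.

**Exploration time.** An algorithm runs for $T$ rounds and then commits to a matching $\widehat M$. Its success probability is taken over the market, the rewards and its own randomness. Our algorithm uses only $N$, its input parameters, a common clock and each agent's own observations. Our lower bounds allow a planner who sees all rewards and chooses every matching.

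## 3 Algorithms for Large Two-Sided Markets

*Gap.* The smallest gap satisfies $\Pr(\Delta>u)=(1-(N-1)u)^{2N^2}$ for $0\le u\le 1/(N-1)$. Thus $\Delta$ is of order $N^{-3}$, and $N/\Delta^2$ is of order $N^7$.

### 3.1 Warmup: Mutual Shortlists with Known Means

Fix $\rho\in[2d,\sqrt N]$ and set
$$\alpha=\frac{\rho}{2N},\qquad \alpha'=\frac{2d}{\rho}.$$
Then $\alpha\le\alpha'\le1$ and $N\alpha\alpha'=d$. The *box* is the set of pairs with $x_{ij}\le\alpha$ and $y_{ij}\le\alpha'$.

Each agent has about $d$ partners in the box. We will see that this suffices for deferred acceptance on the box to match everyone. The result is then stable in the whole market, because a blocking pair would itself lie in the box.

The shape of the box is ours to choose. Taking $\rho=2d$ gives $M_P$, with players comparing costs of size about $1/N$. Taking $\rho=\sqrt N$ gives another stable matching, with both sides comparing costs of size about $1/\sqrt N$.

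### 3.2 Epoch-based `MS-ETC`

The inputs are $\rho$, an integer $0\le b<N$, and $\delta\in(0,1)$. Let $s_l=2^{-l}$. Let $J$ be the least integer with
$$s:=s_J\le\frac{\alpha(b+1)}{Nd^2L},$$
and define
$$\Lambda=\log\frac{5JN^2}{\delta},\qquad n_l=\left\lceil\frac{2\Lambda}{s_l^2}\right\rceil,\qquad D_l=\lceil 2N(\alpha+8s_l)(\alpha'+8s_l)\rceil .$$

> **Algorithm 1 (`MS-ETC`).** Each agent starts with the whole other side on its list. Steps 1 and 2 are performed for $l=1,\dots,J$.
>
> 1. *Explore* for $8n_lD_l$ rounds. Each player draws a uniform position in $\{1,\dots,D_l\}$ and proposes to the arm in that position of its list, if there is one. Each arm accepts a uniformly chosen proposer among those on its list, and refuses all others.
> 2. *Screen.* Each agent drops the partners it met fewer than $n_l$ times in this epoch. It estimates each remaining cost from the epoch's first $n_l$ samples. Players drop partners with estimates above $\alpha+s_l$, and arms drop those above $\alpha'+s_l$.
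> 3. *Commit.* After epoch $J$, run player-proposing deferred acceptance for $ND_J+1$ rounds, using the remaining lists ordered by the last estimates.

Agents do not announce their decisions. When one agent drops a pair, the other receives no samples in the next epoch and drops it too.

**Theoretical Guarantees.**

**Theorem 1 (Upper bound).** *With $\delta=1/N$, `MS-ETC` uses*
$$O\left(\frac{L^{13}N^4}{\rho^2(b+1)^2}\right)$$
*rounds. With high probability, $\widehat M$ is perfect, has at most $b$ blocking pairs, and satisfies $X(\widehat M)\le\rho$ and $Y(\widehat M)\le4dN/\rho$.*

**Theorem 2 (Lower bound).** *Let $1\le R\le N$, $\rho=\min\{R,\sqrt N\}$ and $0\le b\le N/5000$. Suppose an algorithm matches no pair more than*
$$\frac{cN^4}{\rho^2(b+1)^2L^2}$$
*times. Then the probability that $\widehat M$ has at most $b$ blocking pairs and $X(\widehat M)\le R$ is $o(1)$.*

**Theorem 3 (Recovering half the pairs).** *The probability that $\widehat M$ shares at least $N/2$ pairs with*

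*(a) some stable matching is $o(1)$, if no pair is matched more than $cN/L^2$ times;*

*(b) $M_P$ is $o(1)$, if no pair is matched more than $cN^2/L^6$ times;*

*(c) some stable matching is $o(1)$, if $T\le cN^{3/2}/L^3$ and the exploration does not use the arms' rewards. The final choice of $\widehat M$ may use them.*

**Theorem 4 (The four rates).** *Every entry of Table 1 is attained w.h.p., up to a power of $L$. If the number of rounds is at most the entry divided by $L^7$, every algorithm of the corresponding kind succeeds with probability $o(1)$.*

**Remark 1 (Why both sides screen).** At accuracy $s_l\ge\alpha'$, an agent has $O(Ns_l^2)$ surviving partners. Each needs $\tilde O(s_l^{-2})$ samples, so the epoch lasts $\tilde O(N)$ rounds whatever its accuracy. If only the players screened, about $Ns_l$ partners would survive. Theorem 3(c) shows that this loss is unavoidable.

**Remark 2 (Regret).** Take $b=0$ and $\delta=1/H$. The proof of Theorem 1 gives a set of markets, of probability $1-o(1)$ and independent of $H$, on each of which the algorithm fails with probability at most $1/H$. On these markets, $\rho=2d$ gives expected player-optimal and arm-pessimal regret $\tilde O(N^4\log H)$ per agent. The choice $\rho=\sqrt N$ gives pessimal regret $\tilde O(N^3\log H)$ on both sides.

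## 4 Discussion and Future Work

When a match informs both participants, a stable matching that treats the two sides about equally is the cheapest to learn. Almost all of it can be found with polylogarithmically many samples per pair on average. Selecting the player-optimal matching multiplies the exploration time by about $N$.

Our results are asymptotic, and the logarithmic factors in the upper bound are large. The algorithm is tuned to the uniform prior and has no guarantee on an arbitrary market. It remains to determine the correct logarithmic factors, to treat unequal sides and correlated means, and to choose the box without knowing the prior.

## References

- I. Ashlagi, M. Braverman, Y. Kanoria, P. Shi. Clearing matching markets efficiently: informative signals and match recommendations. *Management Science*, 2020.
- A. Athanasopoulos, A.-M. George, C. Dimitrakakis. Probably correct optimal stable matching under two-sided uncertainty. arXiv:2607.04824, 2026.
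- S. Basu. Competing bandits in matching markets via super stability. arXiv:2506.15926, 2025.
- J. Chen, M. Gao, Z. Zhang. Decentralized dynamic stable matching. arXiv:2610.41912, 2026.
- E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.
- D. Gale, L. Shapley. College admissions and the stability of marriage. *Amer. Math. Monthly*, 1962.
- D. Gusfield, R. Irving. *The Stable Marriage Problem: Structure and Algorithms*. MIT Press, 1989.
- H. Hosseini, S. Roy, D. Zhang. Putting Gale & Shapley to work: guaranteeing stability through learning. arXiv:2410.04376, 2024.
- Y. Kanoria, S. Min, P. Qian. In which matching markets does the short side enjoy an advantage? *SODA*, 2021.
- D. Knuth. *Mariages stables*. Presses de l'Université de Montréal, 1976.
- F. Kong, S. Li. Player-optimal stable regret for bandit learning in matching markets. *SODA*, 2023.
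- C. Lennon, B. Pittel. On the likely number of solutions for the stable marriage problem. *Combin. Probab. Comput.*, 2009.
- L. Liu, H. Mania, M. Jordan. Competing bandits in matching markets. *AISTATS*, 2020.
- T. Pagare, A. Ghosh. Explore-then-commit algorithms for decentralized two-sided matching markets. arXiv:2408.08690, 2024.
- B. Pittel. The average number of stable matchings. *SIAM J. Discrete Math.*, 1989.
- B. Pittel. On likely solutions of a stable marriage problem. *Ann. Appl. Probab.*, 1992.
- Y. Zhang, Z. Fang. Decentralized two-sided bandit learning in matching market. *UAI*, 2024.

## A Appendix

### A.1 Supporting Lemmas

Throughout, $N$ is large. We use three published facts. The first two concern independent, uniformly random rankings.

- **(F1)** W.h.p. no player makes more than $3L^2$ proposals in deferred acceptance (Pittel, 1992).
- **(F2)** The sum of the arms' ranks of their partners in $M_P$, divided by $N^2/L$, tends to 1 in probability (Pittel, 1989).
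- **(F3)** Eliminating rotations gives a sequence of stable matchings from $M_P$ to $M_A$. In each step, every player who moves goes to the first arm further down its list that prefers it to the arm's current partner (Gusfield and Irving, 1989).

Under Lebesgue measure, the sum of $k$ positive variables has density $t^{k-1}/(k-1)!$. Hence, if $Y$ is a sum of $N$ independent uniform variables,
$$N!\,\mathbb E[Y^{-N};\,Y\ge1]\le NL. \tag{1}$$
If $K$ counts independent events whose probabilities sum to $q$, then Markov's inequality for $z^K$ gives
$$\Pr(K\le k)\le z^{-k}e^{-(1-z)q},\qquad 0<z<1. \tag{2}$$

**Lemma 1.** *Each of the following holds w.h.p., and also with the sides exchanged.*

*(a) For a given $\rho>0$, no perfect matching has $X\le\rho$ and $Y\le N/(3\rho)$.*

*(b) Every stable matching has $XY\le10N$.*

*(c) $X(M_P)\le d$ and $Y(M_P)=(1+o(1))N/L$.*

*Proof.* (a) The expected number of such matchings is at most $N!\,(N/3)^N/N!^2\le(e/3)^N$.

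(b) Given its own costs, a perfect matching is stable with probability at most $e^{N-XY}$. If $XY>10N$, this is at most $e^{-4N}e^{-XY/2}$, and also $Y\ge1$. Integrating out the players' costs and using (1), the expected number of exceptions is at most $e^{-4N}2^NNL$.

(c) By a Chernoff bound, w.h.p. every player has at least $3L^2$ arms of cost at most $d/N$. Then (F1) gives the first claim. By the Dvoretzky–Kiefer–Wolfowitz inequality, w.h.p.
$$\text{every arm's $k$-th smallest cost is within $2\sqrt{L/N}$ of $k/N$, for all $k$.} \tag{3}$$
Then (F2) gives the second. ∎

For perfect matchings $M$ and $M'$, write $x_i,y_j,Y$ for costs under $M$, and add primes for costs under $M'$. Let $u$ be the number of arms that strictly prefer $M'$, and $v$ the number that strictly prefer $M$. Put
$$A=\sum_j\min(y_j,y_j'),\quad B=\sum_j(y_j-y_j')_+,\quad G=\sum_j(y_j'-y_j)_+,\quad S=A+B+G.$$
Thus $Y=A+B$ and $Y'=A+G$.

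**Lemma 2.** *W.h.p., for all $0\le b\le N$ and all perfect $M,M'$ with at most $b$ blocking pairs each and $Y,Y'\ge4$:*

*(a) $uv\le CN(b+1)L$;*

*(b) $u+v\le\max\{e^2N(B+G)/S,\ C(b+1)L\}$.*

*Moreover, w.h.p.:*

*(c) every step of (F3) that starts from a matching with $Y\ge4$ changes at most $C\sqrt{NL}$ pairs.*

*Proof.* Fix $b,u,v$ and let $w=N-u-v$. We bound the expected number of exceptions.

*Counting.* Label an arm $U$ if it prefers $M'$, and a player $U$ if it prefers $M$. Label the other agents who change partner $V$. Let $\bar u,\bar v$ be the numbers of players with each label, so that $\bar u+\bar v=u+v$.

A pair of $M$ joining a $U$-player to a $V$-arm blocks $M'$. A pair of $M'$ joining a $V$-player to a $U$-arm blocks $M$. There are at most $b$ pairs of each kind, so
$$|\bar u-u|\le b. \tag{4}$$
Consequently each matching has at most $3b$ pairs with mixed labels.

Choose in turn $M$, the arms' labels, the mixed pairs of both matchings, and the rest of $M'$. The number of labelled configurations is at most
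$$N!\cdot\frac{N!}{u!\,v!\,w!}\cdot N^{O(b+1)}\cdot u!\,v! \;=\; N^{O(b+1)}\,\frac{N!^2}{w!}. \tag{5}$$

*Integrating the players' costs.* Condition on the costs of the pairs in $M\cup M'$. Every other pair $(i,j)$ independently blocks at least one of the two matchings, with probability
$$q_{ij}=\min(x_i,x_i')\max(y_j,y_j')+(x_i'-x_i)_+\,y_j'+(x_i-x_i')_+\,y_j .$$
Apply (2) with $k=2b$ and $z=1/N$. For each player, integrate its smaller cost over $(0,\infty)$. If it changes partner, also integrate the difference of its two costs.

The coefficients of these variables in $\sum q_{ij}$ are $S$, $Y'$ or $Y$, with the terms of at most two arms omitted. For each of these three totals, the omitted fractions are at most $1/2$ and sum over players to at most 2. The omissions therefore cost a factor of at most $e^{12}$. The factors $(1-z)^{-1}$ cost at most 16. We obtain the bound
$$CN^{2b}S^{-N}(Y')^{-\bar u}Y^{-\bar v}\le N^{O(b+1)}S^{-N}(Y')^{-u}Y^{-v},$$
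where we used (4) and $1\le Y,Y'\le N$.

*Integrating the arms' costs.* The totals $A,B,G$ are sums of $N,u,v$ separate variables. Multiplying by (5), the expected number of configurations is at most
$$N^{O(b+1)}\int Q\,\frac{dA\,dB\,dG}{ABG},\qquad Q=\frac{N!}{w!\,u!\,v!}\Big(\frac AS\Big)^{w}\Big(\frac{AB}{SY'}\Big)^{u}\Big(\frac{AG}{SY}\Big)^{v}. \tag{6}$$
If $u=0$, we set $B=0$ and omit $dB/B$; the case $v=0$ is treated likewise.

W.h.p. all arms' costs and all their differences exceed $N^{-5}$. So we may restrict each integration variable to $[N^{-5},N]$. The measure in (6) then has total mass $O(L^3)$.

*Bounding $Q$.* Put $\beta=B/S$ and $\gamma=G/S$. We have $A/Y'\le1-\gamma$ and $A/Y\le1$. Thus $Q$ is at most $e^{-\gamma u}$ times the multinomial probability of $(w,u,v)$ with parameters $(1-\beta-\gamma,\beta,\gamma)$.

Recall that $\Pr(\mathrm{Bin}(N,p)\ge k)\le e^{-k}$ when $k\ge e^2Np$. If $v\ge e^2N\gamma$, this gives $Q\le e^{-v}$. Otherwise $\gamma u\ge uv/(e^2N)$. In both cases
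$$Q\le\exp\big(-uv/(e^2N)\big).$$
Similarly, $Q\le e^{-(u+v)}$ whenever $u+v\ge e^2N(\beta+\gamma)$.

For large $C$, the expected number of violations of (a) or (b) with given $b,u,v$ is therefore at most $N^{-4}$. A union bound proves (a) and (b).

*Part (c).* For a step $M\to M'$ of (F3), we have $b=v=0$ and $S=Y$. No pair outside $M\cup M'$ has both $x_{ij}<x_i'$ and $y_{ij}<y_j$. Repeat the computation with $q_{ij}=x_i'y_j$.

Every coefficient is now $Y$, so no assumption on $Y'$ is needed. The factor $AB/(SY')$ in (6) becomes $AB/S^2=\beta(1-\beta)$. Hence
$$Q\le e^{-\beta u}\Pr(\mathrm{Bin}(N,\beta)\ge u)\le\exp\big(-u^2/(e^2N)\big),$$
and a union bound proves (c). ∎

**Lemma 3.** *W.h.p., for all $b\le N/L^4$, every perfect matching $M$ with at most $b$ blocking pairs and $X(M),Y(M)\le N/L^2$ differs from some stable matching in $O(\sqrt{N(b+1)L})$ pairs.*

*Proof.* Let $r=\sqrt{N(b+1)L}$, so that $r=o(N/L)$. Let $M_0=M_P,\dots,M_k=M_A$ be the sequence in (F3). Let $u_t$ count the arms that prefer $M_t$ to $M$, and $v_t$ those that prefer $M$ to $M_t$.

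By Lemma 1(a), every perfect matching with $X\le N/12$ has $Y\ge4$. This covers $M$ and $M_0$. It also covers every $M_t$ with $u_t=O(r)$, because (4) gives
$$X(M_t)\le X(M)+u_t+b. \tag{7}$$

By Lemma 1(c), $v_0\ge Y(M_0)-Y(M)\ge N/(2L)$. Lemma 2(a) then gives $u_0\le Cr^2/v_0<r$. At the other end, Lemma 1(c) and (7) give $u_k\ge N/(2L)>r$.

Take the first $t$ with $u_t\ge r$. Lemma 2(c), applied to the step from $M_{t-1}$, gives $u_t=O(r)$. Lemma 2(a) gives $v_t\le Cr$. So $M$ and $M_t$ differ in $u_t+v_t=O(r)$ pairs. ∎

### A.2 Proof of Theorem 1

**Screening.** Draw in advance the first $n_l$ samples of every pair, for both sides and every epoch. Let $W_l$ be the set of pairs whose estimates pass both sides' tests in epochs $1,\dots,l$. For $l\le0$, let $W_l$ contain all pairs. Write $W=W_J$.

With probability at least $1-4JN^2e^{-\Lambda}$, every epoch-$l$ estimate has error at most $s_l$, for all $l$. On this *accuracy event*,
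$$\text{box}\ \subseteq\ W_l\ \subseteq\ \{x_{ij}\le\alpha+2s_l,\ y_{ij}\le\alpha'+2s_l\}. \tag{8}$$

Since $J=O(L)$ and $N\alpha\alpha'=4L^2$, Chernoff bounds give two *degree conditions* w.h.p. over the market:

- Every player has at least $3L^2$ partners in the box.
- For every $l$, every agent has at most $D_l$ partners with $x_{ij}\le\alpha+8s_l$ and $y_{ij}\le\alpha'+8s_l$.

We claim that, at the start of epoch $l$, every list is contained in $W_{l-2}$ and the pairs listed by both members are exactly $W_{l-1}$. This holds for $l=1$.

If it holds for $l$, then all lists have length at most $D_l$ by (8). A pair of $W_{l-1}$ is matched in each round with probability at least
$$D_l^{-1}(1-1/D_l)^{D_l-1}\ge 1/(eD_l).$$
By a Chernoff bound, it is matched fewer than $n_l$ times with probability at most $e^{-n_l/2}\le e^{-\Lambda}$. No other pair is matched. This proves the claim for $l+1$.

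Given the degree conditions, the total failure probability so far is at most $\delta$. The commit step then completes deferred acceptance on $W$, since there can be at most $ND_J$ rejections.

**Everyone is matched.** We complete the estimated preferences on $W$ to a uniformly random profile. This construction does not condition on the accuracy event.

Each player lists its neighbors in $W$ by last estimate, followed by all other arms in random order. Each arm ranks all players by a score. If the pair passes all of the arm's tests, its score is the arm's last estimate. Otherwise its score is an independent draw from the law of that estimate conditioned on passing.

The scores are i.i.d. and continuous. They are independent of the test outcomes and of the players' data. Since the data of different pairs are i.i.d., all $2N$ rankings are independent and uniform.

By (F1), (8) and the first degree condition, w.h.p. deferred acceptance on this profile proposes only along $W$. Its outcome is then $\widehat M$, which is therefore perfect. As $2s\le\alpha\le\alpha'$, (8) gives $X(\widehat M)\le2N\alpha=\rho$ and $Y(\widehat M)\le2N\alpha'=4dN/\rho$.

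**Blocking pairs.** Let $E$ be the right-hand set in (8) for $l=J$. Call a pair of $E$ *critical* if it lies outside the box, or if it shares an agent with another pair of $E$ whose cost to that agent is within $2s$ of its own. The number $Z$ of critical pairs satisfies
$$\mathbb EZ\le 6N^2s\alpha'+64N^3s\alpha(\alpha')^2\le\frac{70Nd^2s}{\alpha}\le\frac{70(b+1)}{L}.$$
By Markov's inequality, $Z\le b$ w.h.p.

Since $\widehat M\subseteq E$ is perfect, every blocking pair lies in $E$. If such a pair is not in $W$, it is outside the box. If it is in $W$, one of its members has misordered it against that member's partner, so the two costs are within $2s$. Either way the pair is critical. Thus $\widehat M$ has at most $b$ blocking pairs.

**Number of rounds.** We have
$$\sum_{l\le J}8n_lD_l\le C\Lambda\Big(\frac d{s^2}+\frac{N\alpha'}{s}+NJ\Big)=O\Big(\frac{\Lambda d}{s^2}\Big),$$
because $N\alpha'=d/\alpha\le d/s$, $N\le s^{-2}$ and $J\le d$. The commit step adds $O(Nd)$ rounds. Substituting for $s$ gives $O(\Lambda L^{12}N^4/(\rho^2(b+1)^2))$, and $\Lambda=O(L)$ when $\delta=1/N$. ∎

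When $Z=0$, the accuracy event implies that $W$ is the box and that all comparisons within it are correct. The markets in Remark 2 are those that satisfy the degree conditions, have $Z=0$, and are perfectly matched by deferred acceptance on the box. None of these conditions depends on $\delta$.

### A.3 Proof of Theorem 2

Give the algorithm $n=\lfloor cN^4/(\rho^2(b+1)^2L^2)\rfloor$ samples from both sides of every pair. Put $\sigma=n^{-1/2}\le1/2$. We may assume that $\widehat M$ is perfect, because completing a matching creates no blocking pair and raises no cost.

Let $Y_0=N/(3\rho)$, and suppose $X(\widehat M)\le R$. If $X(\widehat M)\le\rho$, then $Y(\widehat M)\ge Y_0$ on the event of Lemma 1(a). Otherwise $\rho=\sqrt N$ and $X(\widehat M)\ge Y_0$. By the symmetry between the sides, it suffices to show, for every rule for choosing $\widehat M$, that
$$p:=\Pr\big(\widehat M\text{ has at most $b$ blocking pairs and }Y(\widehat M)\ge Y_0\big)=o(1).$$

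**A second market with the same data.** We use the standard device of resampling from the posterior. Let $\tilde x$ be a conditionally independent copy of $x$ given the samples. The triples $(x_{ij},\tilde x_{ij},y_{ij})$ are i.i.d. with uniform marginals, and $y$ is independent of $(x,\tilde x)$.

Condition on the samples, on $y$ and on the algorithm's randomness. By Jensen's inequality, the event defining $p$ holds in both markets $(x,y)$ and $(\tilde x,y)$ with probability at least $p^2$. We bound this probability by a union bound over perfect matchings.

For the identity matching, put $w_i=\max(x_{ii},\tilde x_{ii})$, $y_i=y_{ii}$ and $Y=\sum_i y_i$. Given the diagonal, each pair $i\ne j$ independently blocks in at least one market with probability at least $w_iy_j$. By (2),
$$p^2\le N!\,z^{-2b}\,\mathbb E\Big[\prod_i e^{-(1-z)(Y-y_i)w_i};\ Y\ge Y_0\Big]. \tag{9}$$

**The effect of the noise.** Let $\varphi_\sigma$ be the centered Gaussian density with variance $\sigma^2$. The empirical cost of a pair has a density $g\le1$. So the joint density of $(x_{ii},\tilde x_{ii})$ at $(t,t')\in[0,1]^2$ is
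$$\int\frac{\varphi_\sigma(r-t)\varphi_\sigma(r-t')}{g(r)}\,dr\ \ge\ \varphi_{\sqrt2\sigma}(t-t').$$
This is at least $1/(5\sigma)$ when $|t-t'|\le\sigma$. Restricting to $t\le1/2$ and $\sigma/2\le t'-t\le\sigma$ gives
$$\mathbb E e^{-\theta x_{ii}}-\mathbb E e^{-\theta w_i}\ge\frac{(1-e^{-\theta/2})(1-e^{-\theta\sigma/2})}{10\,\theta}.$$
Since $\mathbb Ee^{-\theta x_{ii}}\le1/\theta$, for $\theta\ge2$ we obtain
$$\mathbb E e^{-\theta w_i}\le\frac1\theta\Big(1-\frac{\min(1,\theta\sigma)}{50}\Big). \tag{10}$$

**Conclusion.** Set $\varepsilon=\min(1,Y_0\sigma)/100$ and $z=\varepsilon/2$. In (9), each coefficient $(1-z)(Y-y_i)$ is at least $Y_0/2\ge2$. Also $\prod_i(1-y_i/Y)^{-1}\le e^2$. By (10) and (1),
$$p^2\le e^2NL\,z^{-2b}\Big(\frac{1-\varepsilon}{1-z}\Big)^N\le e^2NL\,(2/\varepsilon)^{2b}e^{-\varepsilon N/2}.$$

If $\varepsilon=1/100$, this tends to zero because $b\le N/5000$. Otherwise, the choice $c=3600^{-2}$ gives $\varepsilon\ge12(b+1)L/N$. The bound is then at most $e^2NL\cdot N^{2b}N^{-6(b+1)}=o(1)$. ∎

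### A.4 Proof of Theorem 3

Let $n_{ij}$ be the number of times $(i,j)$ is matched. In all three parts, $n_{ij}\le N^2$. Call a pair of $\widehat M$ *lucky* if
$$\min(x_{ij},y_{ij})\le\frac1{L\sqrt{n_{ij}+1}}.$$

**Few pairs are lucky.** Given the history, a cost sampled $n$ times is Gaussian, centered at its empirical value with variance $1/n$, and truncated to $[0,1]$. It is uniform if $n=0$. Adaptive sampling does not change this posterior.

By a union bound over pairs and sample sizes, w.h.p. every such empirical value is within $4\sqrt{L/n}$ of $[0,1]$. This event is determined by the history. On it, consider an interval in $[0,1]$ of length $h=1/(2\sqrt{(n+1)L})$ with an endpoint at the posterior mode. The log-density falls by at most $4h\sqrt{nL}+nh^2/2\le3$ over this interval. Hence the density is at most $e^3/h$ everywhere.

Each pair of $\widehat M$ is therefore lucky with conditional probability $O(L^{-1/2})$. So w.h.p. only $o(N)$ pairs are lucky.

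**Parts (a) and (b).** Suppose a stable matching $M$ shares at least $N/2$ pairs with $\widehat M$. At least $N/3$ of the shared pairs are not lucky. Let $\nu$ be a median of $n_{ij}+1$ over these pairs. Then
$$X(M),\,Y(M)\ge\frac{N}{6L\sqrt\nu}. \tag{11}$$
Lemma 1(b) forces $\nu\ge N/(360L^2)$, which proves (a). If $M=M_P$, Lemma 1(c) forces $\nu\ge N^2/(576L^6)$, which proves (b).

**Part (c).** Here the counts $n_{ij}$ are independent of $y$, and their sum is at most $NT$. So the expected number of pairs in the whole market with $y_{ij}\le n_{ij}/(TL)$ is at most $N/L$. W.h.p. there are $o(N)$ such pairs.

At least $N/6$ pairs of $M$ have $n_{ij}\ge\nu-1\ge\nu/2$. Hence $Y(M)\ge N\nu/(14TL)$. Combining this with (11) and Lemma 1(b) gives
$$T\ge\frac{N\sqrt\nu}{840L^2}.$$
Since $\nu\ge N/(360L^2)$, this contradicts $T\le cN^{3/2}/L^3$ for small $c$. ∎

### A.5 Proof of Theorem 4

**Lower bounds.** In $T$ rounds a pair is matched at most $T$ times, and at most $\lceil T/N\rceil$ times under round-robin exploration. The first two rows follow from Theorem 3(a) and (b). The third follows from Theorem 2 with $R=N$ and $b=0$. The fourth follows from Theorem 2 with $R=d$ and $b=0$, together with Lemma 1(c).

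**Some stable matching.** Take $\rho=\sqrt N$. With $b=0$, Theorem 1 gives a stable matching in $\tilde O(N^3)$ rounds. With $b=\lfloor N/L^4\rfloor$, the algorithm uses $\tilde O(N)$ rounds. Lemma 3 then places $\widehat M$ within $O(N/L^{3/2})$ pairs of a stable matching.

**The player-optimal matching, exactly.** Take $\rho=2d$ and $b=0$, which uses $\tilde O(N^4)$ rounds. Now $\alpha'=1$. W.h.p. $Z=0$, so each player's neighbors in $W$ form an initial segment of its true ranking, and all comparisons in $W$ are correct. The commit step matches everyone, so it is a complete run of deferred acceptance on the true preferences. Thus $\widehat M=M_P$.

**The player-optimal matching, up to $o(N)$ pairs.** Take $\rho=2d$ and $b=\lfloor N/L^4\rfloor$, which uses $\tilde O(N^2)$ rounds. Since $\alpha'=1$, on the accuracy event every pair passes the arm's tests. Every score in the completed profile of Section A.2 is then within $s$ of the true cost.

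Apply (F2) to that profile and use (3). This gives, w.h.p.,
$$Y(\widehat M)=(1+o(1))\frac NL+O\big(Ns+\sqrt{NL}\big)=(1+o(1))\frac NL .$$

Now apply Lemma 2 to $\widehat M$ and $M_P$. Part (a) gives
$$\min(B,G)\le\min(u,v)=O(N/L^{3/2}).$$
By Lemma 1(c), $|B-G|=|Y(\widehat M)-Y(M_P)|=o(N/L)$. Since $S\ge Y(M_P)$, it follows that $(B+G)/S=o(1)$. Lemma 2(b) now gives $u+v=o(N)$.

**Round-robin upper bounds.** Replace the exploration in epoch $l$ by $Nn_l$ round-robin rounds in which every proposal is accepted, and keep the same tests. The pairs listed by both members are again $W$. Running deferred acceptance to completion, which takes at most $N^2+1$ rounds, gives the same $\widehat M$. The total is $O(N\Lambda/s^2+N^2)$ rounds, which gives the round-robin column of Table 1. ∎
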